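# Stability of lower partial moment multistage programs and their distributionally robust counterparts: unbounded decisions under anti-concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic linear programs with a multi-period $p$th order lower partial moment (LPM) objective, and their distributionally robust counterparts. Jiang, Chen and Hu proved Hölder stability of the optimal value in total variation when all feasible sets are bounded. We prove Hölder stability when the feasible sets after the first stage may be unbounded, with random costs and technology matrices. We assume relatively complete recourse, moment bounds, and an anti-concentration condition on the reference measures only. Bounded densities on a bounded set satisfy this condition. No level-boundedness, no-arbitrage condition or existence of solutions is required. The perturbation is measured by a discrepancy controlled both by total variation and, for single measures, by the nested distance. The Hölder exponent is explicit and, in the unbounded case, doubly exponentially small in the number of stages. We show that this decay is unavoidable. For bounded densities on bounded sets, with $T\ge3$ stages and $n\ge4T$ variables per stage, the logarithm of the exponent is optimal up to a factor of $11$.

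## 1. Introduction

The distribution in a multistage stochastic program is usually estimated, and then replaced by a scenario tree. Quantitative stability analysis bounds the resulting error in the optimal value.

The standard estimates rely on an a priori bound for the decisions. Heitsch, Römisch and Strugarek [8] and Eichhorn and Römisch [6] use level-boundedness together with a filtration distance. Küchler [13] and Jiang and Chen [10] work with growth bounds on solutions. The nested distance estimates of Pflug and Pichler [16] and Pichler and Schlotter [17] need a modulus of continuity in the scenario that is uniform over decisions. The hedging estimates in [2] concern bounded strategies, and Yang, Chen and Xu [19] assume bounded feasible sets. Recent comparisons of adapted and classical distances [1, 4] change the metric in such estimates, but not this requirement. Without compactness, Pennanen and Perkkiö [15] obtain existence and duality for a fixed distribution under a condition of no-arbitrage type.

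The work closest to ours is that of Jiang, Chen and Hu [11]. For the LPM model and its robust counterpart, their Theorems 3.2 and 4.1 give Hölder estimates in total variation, with exponent $1/(pt+1)$ at stage $t$. Their Assumption 2.2 makes every feasible set bounded. This excludes a basic application of LPM, shortfall minimization with unlimited positions (compare [7]). Moreover, total variation does not become small when a continuous distribution is approximated by trees.

Boundedness cannot simply be omitted, since a very large decision can exploit a very small change in the data (Example 1). We show that it can be replaced by an anti-concentration condition on the reference measures. Under relatively complete recourse and moment bounds, and with a compact first-stage set, our contributions are the following.

- Every feasible policy can be replaced by one of controlled size, whose loss is larger only on scenarios close to a bounded number of predictable quadrics (Proposition 3). The construction does not depend on a probability measure.
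- Under anti-concentration, the robust optimal value is Hölder stable with an explicit exponent (Theorem 3.2). The perturbed measures may be discrete. For bounded feasible sets no anti-concentration is needed, and moments of order $r>pt$ give the exponent $1-pt/r$. The case $r=pt+1$ is the exponent of [11].
- In the unbounded case, the best possible exponent decays doubly exponentially in the horizon, even for independent scalar data with bounded densities (Theorem 4.1).

Several tools are borrowed. Restoring feasibility by projection is the calm modification of [10, 13], and averaging a policy over a causal coupling follows [16]. Our discrepancy is modeled on Le Cam's deficiency [14]. The freezing procedure in Lemma 3.1 resembles that of Beck and Fiala [3]. The compounding of exponents in Section 4 resembles that in Sturm's error bounds [18].

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A history is $\xi^t=(\xi_2,\dots,\xi_t)$ with $\xi_i\in\mathbb R^s$, and $\|\xi^t\|=\max_i\|\xi_i\|$. For a scalar or vector polynomial $g$ on $\mathbb R^s$, $\|g\|$ is the Euclidean norm of its coefficients. The set of scalar polynomials of degree at most two with $\|g\|=1$ is $\mathcal U$. Finally, $\mathbb D_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\mathbb H_{TV}$ is the associated Hausdorff distance.

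Section 2 presents the models and assumptions. Section 3 proves the stability theorem, Section 4 treats its sharpness, and Section 5 concludes.

## 2. Models and preliminaries

### 2.1. Models

Let $T\ge2$ and $p\ge1$. Let $\Xi^t$, $2\le t\le T$, be nonempty Borel sets of histories such that $\xi^t\in\Xi^t$ implies $\xi^{t-1}\in\Xi^{t-1}$ for $t\geq3$. Let $X_1\subset\mathbb R^n$ be nonempty and compact. For $t\ge2$ put
$$X_t(x,\xi_t)=\{z\in\mathbb R^n:A_{t,0}z+A_{t,1}(\xi_t)x\le h_t(\xi_t)\},\qquad \ell_t(z,\xi_t)=(\langle c_t(\xi_t),z\rangle-\eta_t)_+ .$$
The maps $A_{t,1},h_t,c_t$ are affine. With $\sigma_t=(1+\|\xi_t\|^2)^{1/2}$, there is $B>0$ such that each of these maps $\Upsilon$ satisfies
$$\|\Upsilon(\xi_t)\|\le B\sigma_t,\qquad\|\Upsilon(\xi_t)-\Upsilon(\xi_t')\|\le B\|\xi_t-\xi'_t\|.$$

A *feasible policy* consists of $x_1\in X_1$ and Borel maps $x_t:\Xi^t\to\mathbb R^n$ with $x_t\in X_t(x_{t-1},\xi_t)$ on $\Xi^t$. Let $\mathcal P=(\mathcal P^2,\dots,\mathcal P^T)$, where $\mathcal P^t$ is a nonempty set of probability measures on $\Xi^t$. The distributionally robust model of [11] is
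$$\nu(\mathcal P)=\inf_{x\text{ feasible}}\Phi(x,\mathcal P),\qquad \Phi(x,\mathcal P)=\langle c_1,x_1\rangle+\sum_{t=2}^T\sup_{P\in\mathcal P^t}\mathbb E_P[\ell_t(x_t,\xi_t)^p].\tag{1}$$
If each $\mathcal P^t$ consists of the corresponding marginal of a single law $P$, this is the risk-averse model of [11]. We then identify $\mathcal P$ with $P$ and write $v(P)$ for the value.

Let $\tau\in\{1,\dots,T\}$ be the largest index such that $\{z:A_{t,0}z\le0\}=\{0\}$ for all $2\le t\le\tau$. The boundedness assumption of [11] is the case $\tau=T$. We allow every $\tau$.

### 2.2. Preliminaries

Put $W_t=\sigma_t\prod_{i=2}^t\sigma_i$.

**Assumption 2.1** (relatively complete recourse). If $\xi^t\in\Xi^t$, $x_1\in X_1$ and $x_i\in X_i(x_{i-1},\xi_i)$ for $2\le i<t$, then $X_t(x_{t-1},\xi_t)\neq\emptyset$.

**Assumption 2.2** (moments). There are $M$ and $\kappa_2,\dots,\kappa_T\in(0,1]$ such that $\|W_t^p\|_{L^{1/(1-\kappa_t)}(P)}\le M$ for all $t$ and $P\in\mathcal P^t$.

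Uniformly bounded moments of $\|\xi^t\|$ of order $r_t>pt$ give $\kappa_t=1-pt/r_t$. A common bounded support gives $\kappa_t=1$. By Hölder's inequality, every random variable $Y\in[0,1]$ defined jointly with $\xi^t\sim P$ satisfies
$$\mathbb E[W_t^pY]\le M(\mathbb EY)^{\kappa_t}.\tag{2}$$

**Assumption 2.3** (anti-concentration). There are $K,\beta>0$ such that
$$P\big(|g[\xi^{i-1}](\xi_i)|\le u\sigma_i^2\big)\le Ku^\beta\qquad(u>0)$$
for all $\tau<i\le t\le T$, all $P\in\mathcal P^t$ and all Borel maps $\xi^{i-1}\mapsto g[\xi^{i-1}]\in\mathcal U$. For $i=2$ the map is constant.

This assumption is void when $\tau=T$.

**Proposition 1.** *Assumption 2.3 holds in each of the following cases, provided the bounds are uniform over the measures.*

*(i) The measures have bounded Lebesgue densities supported in a bounded set. Then $\beta=1/2$.*

*(ii) For $i>\tau$, the conditional density of $\xi_i$ given $\xi^{i-1}$ and the mean $\mathbb E\sigma_i$ are bounded. Then $\beta=1/(2s+4)$.*

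*Proof.* By the Remez inequality of [5], for a ball $V\subset\mathbb R^s$ and a nonzero polynomial $g$ of degree at most two, the set $\{\xi\in V:|g(\xi)|\le u\sup_V|g|\}$ has volume at most $C(s)u^{1/2}\operatorname{vol}V$. If $V$ contains the unit ball, then $\sup_V|g|\ge c(s)>0$ for $g\in\mathcal U$. Fubini's theorem gives (i).

In case (ii), splitting at $\sigma_i=R\ge1$ bounds the probability by $C(R^{-1}+R^{s+1}u^{1/2})$. For $u\le1$, take $R=u^{-1/(2s+4)}$. ∎

We measure perturbations with a randomized version of the approximations in [11, 13].

**Definition 2.1.** A *randomized approximation* $f$ is a family of Borel maps $f_t:\Xi^t\times[0,1]\to\mathbb R^s$. Put $\hat\xi_t=f_t(\xi^t,\omega)$, where $\omega$ is uniform and independent of $\xi^t\sim P$, and define
$$\varepsilon_t(f;\mathcal P,\mathcal Q)=\sup_{P\in\mathcal P^t}\Big(\mathbb E\min\{1,\|\xi^t-\hat\xi^t\|\}+\inf_{Q\in\mathcal Q^t}\mathbb D_{TV}(\operatorname{law}\hat\xi^t,Q)\Big),$$
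$$\mathbb D(\mathcal P,\mathcal Q)=\max\Big\{\inf_f\sum_{t=2}^T\varepsilon_t(f;\mathcal P,\mathcal Q)^{\kappa_t},\ \inf_f\sum_{t=2}^T\varepsilon_t(f;\mathcal Q,\mathcal P)^{\kappa_t}\Big\}.$$

A coupling of two processes is *bicausal* if, for each $t$, $\hat\xi^t$ is conditionally independent of $\xi^T$ given $\xi^t$, and the same holds with the roles exchanged. The *nested distance* $\mathrm{nd}(P,Q)$ is the infimum of $\mathbb E\|\xi^T-\hat\xi^T\|$ over bicausal couplings [16]. Put $\kappa=\min_t\kappa_t$.

**Proposition 2.** *We have $\mathbb D(\mathcal P,\mathcal Q)\le\sum_t\mathbb H_{TV}(\mathcal P^t,\mathcal Q^t)^{\kappa_t}$. For single laws, we also have $\mathbb D(P,Q)\le(T-1)\,\mathrm{nd}(P,Q)^\kappa$.*

*Proof.* For the first bound, take $f_t=\xi_t$. Under a bicausal coupling, the law of $\hat\xi_t$ given $(\xi^T,\hat\xi^{t-1})$ depends only on $(\xi^t,\hat\xi^{t-1})$. Every probability kernel into $\mathbb R^s$ is realized by a Borel function of its argument and an independent uniform variable [12, Lemma 3.22]. Extracting $T-1$ such variables from $\omega$ represents the coupling by a randomized approximation. The same holds in the reverse direction, which gives the second bound. ∎

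Hoffman's bound [9] provides $\gamma$ such that, for all $t$, $z$ and $b$,
$$\operatorname{dist}(z,\{z':A_{t,0}z'\le b\})\le\gamma\|(A_{t,0}z-b)_+\|\tag{3}$$
whenever the polyhedron is nonempty. Fix $C_0\ge\max\{1,2\gamma B,\max_{X_1}\|x\|\}$ and put $\Gamma_t=C_0^t\prod_{i=2}^t\sigma_i$. Applying (3) with $b=0$ shows inductively that feasible policies satisfy
$$\|x_t\|\le\Gamma_t\qquad(t\le\tau).\tag{4}$$

Finally, define
$$\rho=\frac p{\beta\kappa},\qquad\mu_T=1,\qquad\mu_{t-1}=(1+5\rho)\mu_t^{n+1},\qquad N=\mu_\tau=(1+5\rho)^{((n+1)^{T-\tau}-1)/n}.\tag{5}$$
When $\tau=T$ we take $\beta=1$, and $N=1$. Below, $C$ denotes constants that depend only on the deterministic model data and on $M,K,\beta,\kappa_2,\dots,\kappa_T$. The same applies to a sufficiently large threshold $H_0>1$.

## 3. Stability of model (1)

We first truncate policies scenario by scenario, and then transfer the truncated policies between distributions.

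### 3.1. Truncation of feasible policies

We deform a policy along a piecewise affine path as a parameter $\lambda$ decreases from $1$ to $0$. Large constraint slacks and costs shrink, while small ones are kept constant. Since decisions are nonanticipative, the same must be done for certain linear images of $x_t$ that govern future slacks and costs.

These images are given by finite families $\mathcal G_t$ of linear maps on $\mathbb R^n$, defined backward from $\mathcal G_T=\emptyset$. Given $\mathcal G_t$, the *tests* of stage $t$ are the following affine functions of $(x,z)$:

- the rows of $A_{t,0}z+A_{t,1}(\xi_t)x-h_t(\xi_t)$;
- the vectors $Gz$, $G\in\mathcal G_t$;
- the *cost test* $(\langle c_t(\xi_t),z\rangle-\eta_t)/\sigma_t$.

The linear part of a test $\varphi$ is denoted by $\varphi'$. Every test satisfies
$$\|\varphi(x,z)\|\le C\big(\|z\|+\sigma_t(1+\|x\|)\big).\tag{6}$$

For a set $S$ of tests not containing the cost test, stack the linear parts as $V_S(\xi_t)x+D_Sz$. Here $V_S$ is affine and $D_S$ is constant. Let $D_S^+$ be the pseudoinverse, and let $\Pi_S=I-D_S^+D_S$ be the orthogonal projection onto $\ker D_S$. The family $\mathcal G_{t-1}$ consists, for all such $S$, of the two linear maps that send $d\in\mathbb R^n$ to the polynomials
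$$G_S^1d=(I-D_SD_S^+)V_S(\cdot)d,\qquad G_S^2d=\langle c_t(\cdot),D_S^+V_S(\cdot)d\rangle .$$
These polynomials have degree at most two and are identified with their coefficient vectors. For $S=\emptyset$ both maps vanish and $\Pi_S=I$. All these objects depend only on the model data.

Fix a history and $H\ge H_0$. A *segment of stage $t$ and level $a\ge1$* is a map $\lambda\mapsto w+\lambda d$ on an interval $[\lambda_-,\lambda_+]\subset[0,1]$ of positive length, with
$$\|w\|\le\Gamma_tH^{a-1}.$$
It is *separated* if, for every $G\in\mathcal G_t$, either $Gd=0$ or $\|G(w+\lambda d)\|\ge\Gamma_tH^{\mu_ta-1}$ on the whole interval. A segment of stage $t-1$ and level $a$ is *nondegenerate at $\xi_t$* if
$$\|g(\xi_t)\|\ge H^{-\rho a}\sigma_t^2\|g\|\quad\text{for all }g\in\{Gd:G\in\mathcal G_{t-1}\}\cup\{\Pi_Sc_t(\cdot):S\text{ as above}\}.\tag{7}$$

**Lemma 3.1.** *Let $t>\tau$. Let $x(\lambda)=w+\lambda d$ be a separated segment of stage $t-1$ and level $a$ that is nondegenerate at $\xi_t$, and let $z\in X_t(x(\lambda_+),\xi_t)$. Then there is a continuous path $z(\lambda)\in X_t(x(\lambda),\xi_t)$ on $[\lambda_-,\lambda_+]$ with*
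$$z(\lambda_+)=z,\qquad\ell_t(z(\lambda_-),\xi_t)\le\ell_t(z,\xi_t).$$
*It consists of at most $n+1$ separated segments of stage $t$. Their levels $a'$ satisfy $\mu_ta'\le\mu_{t-1}a$, and $a'/a$ belongs to a finite set depending only on $n,T,\rho$.*

*Proof.* Write $c=c_t(\xi_t)$, $\delta=\rho a/(n+1)$ and $\Lambda=H^\delta$. Since $a\geq1$, we can make $\Lambda$ uniformly large by increasing $H_0$.

*Step 1: the phases.* Phase $i$ starts at some $\lambda_i>\lambda_-$ and follows $z(\lambda)=w_i+\lambda e_i$ for decreasing $\lambda$. It has a set $F_i$ of *frozen* tests and a level $a_i$ such that
$$\varphi'(d,e_i)=0\ \ (\varphi\in F_i),\qquad\max\Big\{\|w_i\|,\max_\varphi\|\varphi(w,w_i)\|\Big\}\le\Gamma_tH^{a_i-1}.\tag{8}$$
Let $S_i$ be $F_i$ without the cost test. We start with
$$\lambda_0=\lambda_+,\quad F_0=\emptyset,\quad w_0=0,\quad e_0=z/\lambda_+,\quad a_0=a+\delta.$$
Then (8) follows from (6).

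Put $b_i=\Gamma_tH^{\mu_ta_i-1}$. Let $\lambda_{i+1}$ be the largest $\lambda\in[\lambda_-,\lambda_i]$ at which a test with $\varphi'(d,e_i)\ne0$ satisfies $\|\varphi(x(\lambda),z(\lambda))\|\le b_i$. If there is no such point, put $\lambda_{i+1}=\lambda_-$. We stop if $\lambda_{i+1}=\lambda_-$. Otherwise, $F_{i+1}$ is obtained by adding the first such test, in a fixed order, to $F_i$.

To define the levels, put $\vartheta_0=1$. If the cost test belongs to $F_{i+1}$ and the polynomial $\Pi_{S_{i+1}}c_t(\cdot)$ is nonzero, put
$$\vartheta_{i+1}=\|\Pi_{S_{i+1}}c\|/(B\sigma_t).$$
Otherwise put $\vartheta_{i+1}=\vartheta_i$. The kernels $\ker D_{S_i}$ decrease, so $\vartheta_i$ is nonincreasing.

Define integers $k_i$ by $\Lambda^{-k_i-1}<\vartheta_i\le\Lambda^{-k_i}$. By (7), $\vartheta_i\ge C^{-1}\Lambda^{-n-1}$, so $0\le k_i\le n+1$. Set
$$a_{i+1}=\mu_ta_i+(k_{i+1}-k_i+2)\delta.$$
For $i\le n$, summation gives $a_i\le\mu_t^i(a+(k_i+2i+1)\delta)\le(1+3\rho)\mu_t^ia$. Hence
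$$\mu_ta_i\le(\mu_{t-1}-2\rho)a.\tag{9}$$
The ratios $a_i/a$, $i\le n$, belong to a finite set as claimed.

*Step 2: a dichotomy.* Suppose $G\in\mathcal G_{t-1}$ and $Gd\ne0$. Separation gives, on $[\lambda_-,\lambda_+]$,
$$\lambda\|Gd\|\ge\Gamma_{t-1}(H^{\mu_{t-1}a-1}-CH^{a-1})\ge\tfrac12\Gamma_{t-1}H^{\mu_{t-1}a-1}.$$
By (7) and (9), it follows that $\lambda\|(Gd)(\xi_t)\|\ge H^\rho\sigma_tb_i/(2C_0)$ for $i\le n$. Thus, for any fixed constant $C$ and $H_0$ large enough,
$$\lambda\|(Gd)(\xi_t)\|\le C\sigma_tb_i\quad\Longrightarrow\quad Gd=0.\tag{10}$$

*Step 3: the next direction.* Let $i\le n$ and suppose that $\lambda:=\lambda_{i+1}>\lambda_-$. By (8), the newly frozen test satisfies $\lambda\|\varphi'(d,e_i)\|\le2b_i$. Write $S=S_{i+1}$ and
$$r=V_S(\xi_t)d+D_Se_i.$$
Then $\lambda\|r\|\le2b_i$, and the components of $r$ indexed by $S_i$ vanish. Since $(G_S^1d)(\xi_t)=(I-D_SD_S^+)r$, (10) gives $D_SD_S^+r=r$. Therefore $e=e_i-D_S^+r$ satisfies
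$$V_S(\xi_t)d+D_Se=0,\qquad e-e_i\in\ker D_{S_i},\qquad\lambda\|e-e_i\|\le Cb_i.$$
If the cost test is not in $F_{i+1}$, take $e_{i+1}=e$.

If it is in $F_{i+1}$, then
$$\lambda|\langle c,e\rangle|\le C\sigma_t\vartheta_ib_i.\tag{11}$$
Indeed, if it has just been frozen, then $e=e_i$ and $\vartheta_i=1$. If it was frozen earlier, then $\langle c,e\rangle=\langle\Pi_{S_i}c,e-e_i\rangle$ and $\|\Pi_{S_i}c\|\le B\sigma_t\vartheta_i$. There are now two cases.

- If $\Pi_Sc_t(\cdot)$ is the zero polynomial, the identity $e=\Pi_Se_i-D_S^+V_S(\xi_t)d$ gives $\langle c,e\rangle=-(G_S^2d)(\xi_t)$. This vanishes by (10) and (11). Take $e_{i+1}=e$.
- Otherwise take $e_{i+1}=e-\langle c,e\rangle\Pi_Sc/\|\Pi_Sc\|^2$. By (11), $\lambda\|e_{i+1}-e\|\le Cb_i\vartheta_i/\vartheta_{i+1}$.

In every case, $\varphi'(d,e_{i+1})=0$ for all $\varphi\in F_{i+1}$. Put $w_{i+1}=w_i+\lambda(e_i-e_{i+1})$, which makes the path continuous. Then
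$$\|w_{i+1}\|\le Cb_i\Lambda^{k_{i+1}-k_i+1}=C\Lambda^{-1}\Gamma_tH^{a_{i+1}-1}.$$
Together with (6) and $a_{i+1}\ge a+\delta$, this proves (8) for $i+1$.

*Step 4: conclusion.* The affine spaces $\mathcal E_i=\{e:\varphi'(d,e)=0\text{ for all }\varphi\in F_i\}$ are nonempty and decrease strictly, because $e_i\in\mathcal E_i\setminus\mathcal E_{i+1}$. Since $\dim\mathcal E_0=n$, the procedure stops no later than at the end of phase $n$.

Discard phases of length zero. In each remaining phase, every test is either constant or has norm at least $b_i$ throughout. So the phase is a separated segment of level $a_i$. Scalar tests do not change sign, which preserves feasibility.

If the cost test is constant or negative during a phase, the loss is constant. Otherwise its values are at least $b_i$, whereas its affine extension to $\lambda=0$ is at most $b_i$ by (8). Its slope is then nonnegative, so the loss does not increase as $\lambda$ decreases. ∎

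**Proposition 3** (truncation). *Let Assumption 2.1 hold. There are an integer $J$ and a finite set $\mathcal A\subset\{a\ge1:(1+\rho)a\le N\}$, depending only on the model data and $\rho$, with the following property. For every $H\ge H_0$ and every feasible policy $x$, there are a feasible policy $y$ with $y_1=x_1$ and Borel maps $\xi^{i-1}\mapsto g_{ij}[\xi^{i-1}]\in\mathcal U$, $\tau<i\le T$, $j\le J$, such that on $\Xi^t$*
$$\|y_t\|\le\Gamma_tH^{N-1},\tag{12}$$
$$\ell_t(y_t,\xi_t)^p\le\ell_t(x_t,\xi_t)^p+CW_t^p\sum_{a\in\mathcal A}H^{p(a-1)}\mathbf 1\{U_t(\xi^t)\le CH^{-\rho a}\}.\tag{13}$$
*Here $U_t(\xi^t)=\min_{\tau<i\le t,\,j\le J}|g_{ij}[\xi^{i-1}](\xi_i)|/\sigma_i^2$, and $\min\emptyset=\infty$.*

*Proof.* We construct continuous paths $x_t(\lambda)$ on $[0,1]$ that depend only on $\xi^t$, satisfy $x_t(1)=x_t$, and are feasible for each $\lambda$. For $t\le\tau$ they are constant. By (4), $x_\tau(\cdot)$ is a separated segment of level $1$. We call it *active*.

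For $t>\tau$, process the segments $w+\lambda d$ of $x_{t-1}(\cdot)$ from right to left. When a segment of level $a$ is reached, $z=x_t(\lambda_+)$ is already defined. If the segment is active and nondegenerate at $\xi_t$, apply Lemma 3.1 and call the resulting segments active.

Otherwise put $\theta=\lambda_-/\lambda_+$, and let $x_t(\lambda_-)$ be the projection of $\theta z$ onto $X_t(x_{t-1}(\lambda_-),\xi_t)$. This set is nonempty by Assumption 2.1. Since $x_{t-1}(\lambda_-)=\theta x_{t-1}(\lambda_+)+(1-\theta)w$, (3) gives
$$x_t(\lambda_-)=\theta z+(1-\theta)w',\qquad\|w'\|\le\gamma B\sigma_t(1+\|w\|)\le\Gamma_tH^{a-1}.$$
Linear interpolation yields a feasible segment of level $a$ with intercept $w'$. We call it *passive*. By convexity,
$$\ell_t(x_t(\lambda_-),\xi_t)\le\max\{\ell_t(z,\xi_t),CW_tH^{a-1}\}.\tag{14}$$

At stage $t\ge\tau$ there are at most $(n+1)^{t-\tau}$ segments. Their levels lie in a fixed finite set and satisfy $\mu_ta\le N$. Put $y_t=x_t(0)$. This is the intercept of the leftmost segment, which proves (12).

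Consider the nonzero polynomials in (7) for the active segments of stage $i-1$. From each, take the first scalar component of largest coefficient norm and normalize it. These are the $g_{ij}$, padded to a fixed number $J$ by the constant $1$. They depend only on $\xi^{i-1}$.

A passive segment of stage $t$ and level $a$ descends from an active segment of the same level that violates (7) at some $\xi_i$ with $\tau<i\le t$. Hence $U_t\le CH^{-\rho a}$ and $(1+\rho)a\le\mu_{i-1}a\le N$. Lemma 3.1 and (14) now give (13).

For fixed $H$, the construction uses a bounded number of semialgebraic operations on $(\xi^t,x_1,\dots,x_t)$. All resulting maps are therefore Borel. ∎

### 3.2. Stability analysis under a general perturbation

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose that $\mathcal P$ and $\mathcal Q$ satisfy Assumption 2.2 with the same constants, and that $\mathcal P$ satisfies Assumption 2.3. Then both optimal values are finite and*
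$$|\nu(\mathcal P)-\nu(\mathcal Q)|\le C\,\mathbb D(\mathcal P,\mathcal Q)^{1/N},\qquad N=\Big(1+\frac{5p}{\beta\kappa}\Big)^{((n+1)^{T-\tau}-1)/n}.$$
*The constant $C$ depends on $\mathcal P$ and $\mathcal Q$ only through the constants in these assumptions.*

*Proof.* By (3), successive feasible decisions of least norm satisfy $\|x_t\|\le\Gamma_t$. With (2), this proves finiteness.

Let $(\mathcal P',\mathcal Q')$ be either $(\mathcal P,\mathcal Q)$ or $(\mathcal Q,\mathcal P)$. Fix a feasible policy $x$, a randomized approximation $f$ and $H\ge H_0$. Write $\varepsilon_t=\varepsilon_t(f;\mathcal P',\mathcal Q')$ and $L=H^{N-1}$. We construct a feasible policy $\bar z$ with
$$\Phi(\bar z,\mathcal P')\le\Phi(x,\mathcal Q')+C\Big(H^{-p}+L^p\sum_t\varepsilon_t^{\kappa_t}\Big).\tag{15}$$

*Step 1: transferring the policy.* Let $y$ be given by Proposition 3. Put $\Delta_t=\min\{1,\|\xi^t-\hat\xi^t\|\}$ if $\hat\xi^t\in\Xi^t$, and $\Delta_t=1$ otherwise. This sequence is nondecreasing. We evaluate the weights $\Gamma_t,W_t$ at $\xi^t$. On $\{\Delta_t<1\}$ they are comparable to their values at $\hat\xi^t$.

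Put $\hat y_t=y_t(\hat\xi^t)$ if $\Delta_t<1$, and $\hat y_t=0$ otherwise. Starting from $z_1=\hat y_1=x_1$, let $z_t$ be the projection of $\hat y_t$ onto $X_t(z_{t-1},\xi_t)$. By (3) and (12), $\|\hat y_t\|+\|z_t\|\le CL\Gamma_t$. On $\{\Delta_t<1\}$, (3) also gives
$$\|z_t-\hat y_t\|\le C\big(\sigma_t\|z_{t-1}-\hat y_{t-1}\|+\Delta_t(1+\|\hat y_{t-1}\|)\big).$$
By induction, $\|z_t-\hat y_t\|\le CL\Gamma_t\Delta_t$ on this event. There the losses $\ell_t(z_t,\xi_t)$ and $\ell_t(\hat y_t,\hat\xi_t)$ are at most $CLW_t$ and differ by at most $CLW_t\Delta_t$. The first of them is at most $CLW_t$ everywhere. Consequently, for any event $A\subset\{\Delta_t<1\}$,
$$\ell_t(z_t,\xi_t)^p\le\mathbf 1_A\,\ell_t(\hat y_t,\hat\xi_t)^p+CL^pW_t^p(\Delta_t+\mathbf 1_{A^c}).\tag{16}$$

Define $\bar z_t=\int_0^1z_t\,d\omega$. This policy is feasible, because $z_1$ is deterministic and the later constraints are linear. Jensen's inequality gives $\ell_t(\bar z_t,\xi_t)^p\le\int_0^1\ell_t(z_t,\xi_t)^pd\omega$.

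*Step 2: exceptional scenarios.* Fix $t$, $P'\in\mathcal P'^t$ and $\varepsilon>\varepsilon_t$, and let $\xi^t\sim P'$. By maximal coupling, on an enlarged probability space there is $\tilde\xi^t$ with law $Q'\in\mathcal Q'^t$ such that
$$\mathbb E\min\{1,\|\xi^t-\hat\xi^t\|\}+\Pr(\tilde\xi^t\ne\hat\xi^t)\le\varepsilon.$$
Put $A=\{\Delta_t<1,\ \tilde\xi^t=\hat\xi^t\}$. Then $\mathbb E\Delta_t\le\varepsilon$ and $\Pr(A^c)\le2\varepsilon$. We claim that
$$\Pr\big(A\cap\{U_t(\hat\xi^t)\le u\}\big)\le C(u^\beta+\varepsilon/u)\qquad(u>0).\tag{17}$$

If $\mathcal Q'=\mathcal P$, this follows by applying Assumption 2.3 to $\tilde\xi^t$.

Suppose that $\mathcal P'=\mathcal P$, and extend the $g_{ij}$ by the constant $1$ outside $\Xi^{i-1}$. The functions $g(\xi)/(1+\|\xi\|^2)$, $g\in\mathcal U$, are uniformly Lipschitz. So the event in (17) implies that either $\Delta_t>u$, or
$$|g_{ij}[\hat\xi^{i-1}](\xi_i)|\le Cu\sigma_i^2\quad\text{for some }i,j.$$
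The first alternative has probability at most $\varepsilon/u$. For fixed $\omega$, the polynomial $g_{ij}[\hat\xi^{i-1}]$ is a Borel function of $\xi^{i-1}$. Assumption 2.3 therefore bounds the probability of the second alternative by $Cu^\beta$. This proves (17).

*Step 3: the estimate.* Combining (2), (13), (16) and (17), we obtain
$$\mathbb E_{P'}[\ell_t(\bar z_t,\xi_t)^p]\le\mathbb E_{Q'}[\ell_t(x_t,\xi_t)^p]+CL^p\varepsilon^{\kappa_t}+C\sum_{a\in\mathcal A}H^{p(a-1)}\big(H^{-\rho\beta a}+\varepsilon H^{\rho a}\big)^{\kappa_t}.$$
Since $\rho\beta\kappa_t\ge p$ and $pa+\rho a\le pN$, each term of the sum is at most $H^{-p}+L^p\varepsilon^{\kappa_t}$. Take suprema over the measures, let $\varepsilon\downarrow\varepsilon_t$ and sum over $t$. This proves (15).

Now take infima over $x$ and $f$ in both directions. With $D=\mathbb D(\mathcal P,\mathcal Q)\le2T$, we get
$$|\nu(\mathcal P)-\nu(\mathcal Q)|\le C(H^{-p}+H^{p(N-1)}D).$$
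If $D>0$, choose $H=H_0(2T/D)^{1/(pN)}$. If $D=0$, let $H\to\infty$. ∎

Proposition 2 gives the following two forms of the estimate.

**Corollary 1.** *Under the assumptions of Theorem 3.2,*
$$|\nu(\mathcal P)-\nu(\mathcal Q)|\le C\Big(\sum_{t=2}^T\mathbb H_{TV}(\mathcal P^t,\mathcal Q^t)^{\kappa_t}\Big)^{1/N}.$$
*For single laws, $|v(P)-v(Q)|\le C\,\mathrm{nd}(P,Q)^{\kappa/N}$.*

**Remark 1.** For $\tau=T$ we have $N=1$, and Assumption 2.3 is void. Uniformly bounded moments of order $pt+1$ then give the exponents $1/(pt+1)$ of [11, Theorems 3.2 and 4.1]. Higher moments give larger exponents, and bounded supports give a Lipschitz estimate. This special case is elementary. The main content of Theorem 3.2 is the case $\tau<T$.

**Remark 2.** No anti-concentration is required of $Q$. The second estimate thus applies to scenario trees on $\Xi^T$ that satisfy the moment bound, even if they contain arbitrage. Moreover, (15) converts a nearly optimal policy for the tree into a nearly optimal policy for the reference problem.

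## 4. Sharpness of the estimates

We first show that Assumption 2.3 cannot be deleted.

**Example 1.** Let $T=3$, $n=s=1$, $X_1=\{0\}$ and $\xi_2=0$. Impose $x_2\ge0$ and $x_3\ge1-\xi_3x_2$, and let $(x_3)_+$ be the only loss. Under $P$, let $\xi_3=\varepsilon\in(0,1)$. Under $Q$, let $\xi_3=\varepsilon$ with probability $1-\varepsilon$, and $\xi_3=-1$ otherwise.

Assumptions 2.1 and 2.2 hold uniformly in $\varepsilon$, and $\mathbb D_{TV}(P,Q)=\varepsilon$. The choice $x_2=1/\varepsilon$ gives $v(P)=0$. Since $\mathbb E_Q\xi_3<0$, Jensen's inequality gives $v(Q)\ge1$.

The next result concerns single laws, and hence also the robust model.

**Theorem 4.1.** *Let $p\ge1$.*

*(i) For $r>pT$, there are a model with $\tau=T$ satisfying Assumption 2.1 and laws $P,Q_\varepsilon$, $0<\varepsilon<1$, with $r$th moments at most $1$, such that $\mathbb D_{TV}(P,Q_\varepsilon)=\varepsilon$ and $v(Q_\varepsilon)-v(P)=\varepsilon^{1-pT/r}$.*

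*(ii) For $T\ge3$ and $n\ge4$, there are a model with $s=1$ and $\tau=1$ satisfying Assumption 2.1, a constant $c>0$, and laws $P,Q_\varepsilon$, $0<\varepsilon\le1/2$, with the following properties. The laws have independent stages and uniformly bounded densities on a common bounded set. They satisfy $\mathbb D_{TV}(P,Q_\varepsilon)\le\varepsilon$, $\mathrm{nd}(P,Q_\varepsilon)\le2\varepsilon$ and*
$$v(Q_\varepsilon)-v(P)\ge c\,\varepsilon^{1/N_0},\qquad N_0=(p+1)^{(n-3)^{T-2}}.$$

*Proof.* In both parts, all targets $\eta_t$ and all unspecified costs are zero.

(i) Take $X_1=\{1\}$, the scalar constraints $x_t=\xi_tx_{t-1}$, and the final cost $\xi_Tx_T$. Let $P$ be the point mass at $0$. Let $Q_\varepsilon$ move mass $\varepsilon$ to $(R,\dots,R)$, where $R=\varepsilon^{-1/r}$. Then $v(P)=0$ and $v(Q_\varepsilon)=\varepsilon R^{pT}$.

(ii) *The model.* Put $k=n-3$ and $X_1=\{0\}$. At stage $t\geq2$ the decision is $(u_{t,0},\dots,u_{t,k},z_t,z_t')$. For $2\le t<T$, impose $1\le u_{t,0}\le\dots\le u_{t,k}$. For $3\le t<T$, use the cost $z_t+\xi_tz_t'$ and impose
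$$u_{t,0}\ge2(\xi_t-j)u_{t-1,j},\qquad z_t+jz'_t\ge u_{t,k}-u_{t-1,j}\qquad(0\le j\le k).\tag{18}$$
At stage $T$, use the cost $z_T$ and impose
$$z_T\ge u_{T-1,j}-\xi_Tu_{T-1,j+1}\qquad(0\le j<k).$$
All feasible sets are nonempty.

Under $P$ the stages are independent, and $\xi_2$ and $\xi_T$ are uniform on $[0,1]$. For $3\le t<T$, $\xi_t$ is uniform on $\bigcup_{i=0}^{k-1}[i+\frac12,i+1]$, and $I_t$ denotes the index of the interval containing it. The law $Q_\varepsilon$ is obtained by independently subtracting $2$ from $\xi_T$ with probability $\varepsilon$. This gives both distance bounds. Let $\Xi^t$ be the support of $\xi^t$ under $Q_\varepsilon$.

*The value under $P$.* For $R\ge2$, define $\psi_{T-1}(u)=Ru^{p+1}$ and $\psi_{t-1}(u)=2\psi_t^{\circ k}(2ku)$, where $\circ k$ denotes $k$-fold composition. Choose
$$u_{2,0}=1,\qquad u_{t,0}=2k\,u_{t-1,I_t}\ \ (3\le t<T),\qquad u_{t,j+1}=\psi_t(u_{t,j}).$$
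The first constraints in (18) hold, and $u_{t,k}=\frac12u_{t-1,I_t+1}$.

Choose $z_t,z'_t$ so that the second constraints are equalities for $j=I_t$ and $j=I_t+1$. The others hold as well, since $\psi_{t-1}(u)\ge2u$ makes the sequence $j\mapsto u_{t-1,j}$ convex. As $\xi_t\ge I_t+\frac12$, the cost is at most $u_{t,k}-\frac12u_{t-1,I_t+1}=0$.

At stage $T$, choose the least feasible $z_T$. For $0<u\le u'$,
$$\int_0^1(u-\xi u')_+^p\,d\xi=\frac{u^{p+1}}{(p+1)u'}.\tag{19}$$
The objective is therefore at most $k/R$. Hence $v(P)=0$.

*The value under $Q_\varepsilon$.* Consider a feasible policy with objective $\delta$. It suffices to treat $\delta\le k^{-T}$. On $\{\xi_T\le-1\}$ we have $z_T\ge u_{T-1,k}$, so
$$\delta\ge\varepsilon\,\mathbb E[u_{T-1,k}^p]>0.\tag{20}$$
For a branch $\iota=(i_3,\dots,i_t)$, which is empty if $t=2$, put
$$\bar u_{t,j}(\iota)=\mathbb E[u_{t,j}\mid(I_3,\dots,I_t)=\iota]\in[1,\infty],\qquad Z_{t,j}(\iota)=\bar u_{t,j}(\iota)^p/\delta.$$
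Every branch has probability at least $k^{-T}$, so the conditional mean losses are at most $1$.

On $\{I_t=i\}$, the constraints (18) for $j=i,i+1$ give $u_{t,0}\ge u_{t-1,i}$ and $u_{t,k}\le u_{t-1,i+1}+\ell_t$. By independence,
$$\bar u_{t,0}(\iota,i)\ge\bar u_{t-1,i}(\iota),\qquad\bar u_{t,k}(\iota,i)\le2\bar u_{t-1,i+1}(\iota).\tag{21}$$

Below, $c>0$ and $C$ depend only on $p,k,T$. The right-hand side of (19) is jointly convex, and the variables $u_{T-1,j}$ are integrable by (20). Jensen's inequality yields $\bar u_{T-1,j}^{p+1}/\bar u_{T-1,j+1}\le C\delta$ on every branch. Equivalently,
$$Z_{T-1,j+1}\ge cZ_{T-1,j}^{p+1}.$$

Put $q_t=(p+1)^{k^{T-1-t}}$, so that $q_{t-1}=q_t^k$. We claim that $Z_{t,j+1}\ge cZ_{t,j}^{q_t}$ on every branch, for $2\le t<T$ and $j<k$. This has just been shown for $t=T-1$. If it holds for $t\geq3$, then (21) gives
$$Z_{t-1,i+1}(\iota)\ge2^{-p}Z_{t,k}(\iota,i)\ge cZ_{t,0}(\iota,i)^{q_t^k}\ge cZ_{t-1,i}(\iota)^{q_{t-1}},$$
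which proves the claim by backward induction.

Now follow the branch $(k-1,\dots,k-1)$. Along it,
$$Z_{t+1,0}\ge Z_{t,k-1}\ge cZ_{t,0}^{q_{t-1}/q_t}\quad(2\le t\le T-2),\qquad Z_{T-1,k}\ge cZ_{T-1,0}^{q_{T-2}}.$$
The exponents multiply to $q_1=N_0$, and $Z_{2,0}\ge1/\delta$. Thus $Z_{T-1,k}\ge c\delta^{-N_0}$. On the other hand, (20) gives $Z_{T-1,k}\le k^T/\varepsilon$. Therefore $\delta\ge c\varepsilon^{1/N_0}$. ∎

**Corollary 2.** *Fix $p\ge1$, $T\ge3$ and $n\ge4$. Consider all models satisfying Assumption 2.1 with bounded sets $\Xi^t$, and all laws $P$ on $\Xi^T$ with bounded density. Let $\alpha^*$ be the supremum of the exponents $\alpha$ such that every such model and law admit a constant $C$ with $|v(P)-v(Q)|\le C\,\mathbb D_{TV}(P,Q)^\alpha$ for all $Q$ on $\Xi^T$. Then*
$$(n-3)^{T-2}\ln(1+p)\ \le\ \ln\frac1{\alpha^*}\ \le\ \frac{(n+1)^{T-1}-1}{n}\,\ln(1+10p).$$
*The same holds for the nested distance. If $n\ge4T$, the two bounds differ by a factor less than $11$.*

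*Proof.* The lower bound is Theorem 4.1(ii). The upper bound follows from Proposition 1(i) and Corollary 1 with $\beta=1/2$, $\kappa=1$ and $\tau\ge1$. For $n\ge4T$, their ratio is at most
$$\frac{n+1}{n}\Big(1+\frac4{n-3}\Big)^{T-2}\frac{\ln(1+10p)}{\ln(1+p)}\le\frac{13}{12}\cdot e\cdot\frac72<11.\qquad∎$$

## 5. Conclusions

For LPM multistage programs with relatively complete recourse and moment bounds, anti-concentration of the reference measures can replace boundedness of the feasible sets after the first stage. The resulting estimate covers perturbations of ambiguity sets in total variation and perturbations of single laws in nested distance. In the worst case, unbounded decisions force a doubly exponentially small Hölder exponent.

The exact optimal exponent for $\tau<T$ is not determined here. It would also be useful to identify structural conditions that give larger exponents, and to treat random recourse matrices, for which the uniform bound (3) is unavailable.

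## References

[1] B. Acciaio, S. Hou and G. Pammer, Estimating causal distances with non-causal ones, arXiv:2506.22421.

[2] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck and M. Eder, Adapted Wasserstein distances and stability in mathematical finance, *Finance Stoch.*, 24 (2020), 601–632.

[3] J. Beck and T. Fiala, "Integer-making" theorems, *Discrete Appl. Math.*, 3 (1981), 1–8.

[4] J. Blanchet, M. Larsson, J. Park and J. Wiesel, Bounding adapted Wasserstein metrics, arXiv:2407.21492.

[5] Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.*, 7 (1973), 345–356.

[6] A. Eichhorn and W. Römisch, Stability of multistage stochastic programs incorporating polyhedral risk measures, *Optimization*, 57 (2008), 295–318.

[7] H. Föllmer and P. Leukert, Efficient hedging: Cost versus shortfall risk, *Finance Stoch.*, 4 (2000), 117–146.

[8] H. Heitsch, W. Römisch and C. Strugarek, Stability of multistage stochastic programs, *SIAM J. Optim.*, 17 (2006), 511–525.

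[9] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49 (1952), 263–265.

[10] J. Jiang and Z. Chen, Quantitative stability of multistage stochastic programs via calm modifications, *Oper. Res. Lett.*, 46 (2018), 543–547.

[11] J. Jiang, Z. Chen and H. Hu, Stability of a class of risk-averse multistage stochastic programs and their distributionally robust counterparts, *J. Ind. Manag. Optim.*, 17 (2021).

[12] O. Kallenberg, *Foundations of Modern Probability*, 2nd edition, Springer, New York, 2002.

[13] C. Küchler, On stability of multistage stochastic programs, *SIAM J. Optim.*, 19 (2008), 952–968.

[14] L. Le Cam, Sufficiency and approximate sufficiency, *Ann. Math. Statist.*, 35 (1964), 1419–1455.

[15] T. Pennanen and A.-P. Perkkiö, Stochastic programs without duality gaps, *Math. Program.*, 136 (2012), 91–110.

[16] G. C. Pflug and A. Pichler, A distance for multistage stochastic optimization models, *SIAM J. Optim.*, 22 (2012), 1–23.

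[17] A. Pichler and R. Schlotter, Martingale characterizations of risk-averse stochastic optimization problems, arXiv:1802.03639.

[18] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.*, 10 (2000), 1228–1248.

[19] Z. Yang, Z. Chen and H. Xu, Stability analysis of an integrated multistage stochastic programming and Markov decision process problem, arXiv:2509.22194.
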